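# Covering Acyclic Preferences with Low-Dimensional Convex Calibrated Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

For the pairwise disagreement loss on $r$ documents, Ramaswamy, Agarwal and Tewari gave a family of score-based least-squares surrogates, each calibrated under its own noise condition. They also gave one surrogate of dimension $\Theta(r^2)$ that is calibrated whenever the expected preference graph is acyclic. We ask how many $d$-dimensional surrogates are needed so that at least one is calibrated at every acyclic distribution. We assume a rich label space, such as all directed acyclic graphs or all total orders.

For the score-based family the answer is $r!/2^{\Theta(r)}$. For least-squares surrogates with $r\le d\le\binom r2$ it is $(\Theta(r^2/d))^r$. General convex surrogates do far better: for $Cr\log^2r\le d\le cr^2$, with absolute constants $c$ and $C$, the logarithm of the number needed lies between $\Omega(r^2/d)$ and $O((r^2/d)\log r)$. A single convex surrogate needs exactly $\binom r2$ dimensions.

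## 1 Introduction

Noise conditions are a standard way to reduce the dimension of a calibrated surrogate. For the pairwise disagreement (PD) loss in subset ranking, Ramaswamy, Agarwal and Tewari [1] attached to every map $\mathbf f$ from labels to score vectors a least-squares surrogate, calibrated over a set of distributions $\mathcal P_{\mathbf f}$. This extended a construction of Duchi et al. [2]. Each $\mathcal P_{\mathbf f}$ lies inside the set $\mathcal P_{\rm DAG}$ of distributions with an acyclic expected preference graph, for which [1] used quadratically many dimensions.

In this paper we measure the distance between these two results. We count the $d$-dimensional surrogates needed to *cover* $\mathcal P_{\rm DAG}$. Equivalently, we count the pieces into which $\mathcal P_{\rm DAG}$ must be split so that each piece admits a $d$-dimensional calibrated surrogate. The logarithm of this count is the number of bits of knowledge about the distribution that a noise condition must supply, beyond acyclicity.

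The table lists our results. The lower bounds assume a rich label space, as defined in Section 2.

| Surrogates | Dimension | Lower bound | Upper bound |
|---|---|---|---|
| The sets $\mathcal P_{\mathbf f}$ of [1] | $r$ | $r!/2^{r-1}$ | $r!/2^{\lfloor r/2\rfloor}$ |
| Least squares, any prediction map | $r\le d\le\binom r2$ | $(r^2/(9d))^r$ | $(r^2/d)^r$ |
| Convex, any prediction map | $Cr\log^2r\le d\le cr^2$ | $2^{\Omega(r^2/d)}$ | $r^{O(r^2/d)}$ |

Thus choosing $\mathbf f$ takes almost as many bits as naming the optimal ranking. For general convex surrogates, dimension times bits is $r^2$ up to a logarithmic factor. In particular, at dimension $\epsilon r^2$ with fixed $\epsilon<1/9$, polynomially many smooth convex surrogates suffice, while exponentially many least-squares surrogates are needed.

**Related work.** Calauzènes et al. [3] ruled out convex surrogates that predict by sorting scores and are calibrated for the PD loss everywhere. Ramaswamy and Agarwal [4] showed that calibration over the whole simplex needs at least $\binom r2-2$ dimensions. Their method finds an affine set of distributions that share a surrogate minimizer. It was extended by Finocchiaro et al. [5] and recently applied to the F1 and Jaccard losses by Zhang [6]. These arguments exhibit a failure of one surrogate. Our covering bound shows that every surrogate fails on all but an exponentially small part of a fixed measure. Nueve et al. [7] study noise conditions for the 0-1 loss. They also combine the outputs of several low-dimensional surrogates, whereas in a cover one surrogate must succeed alone.

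**Paper outline.** Section 2 fixes notation. Section 3 contains the main construction, and Section 4 the lower bounds for convex surrogates. Section 5 treats least-squares and score-based surrogates. The results of Sections 4 and 5 are proved in the appendix.

## 2 Preliminaries and Background

**Setup.** Let $r\ge2$ and $N=\binom r2$. The label space $\mathcal Y$ is a finite set of directed acyclic graphs (DAGs) on $[r]$ with edge weights $y_{ij}\in[0,1]$. A prediction is a permutation $\sigma\in S_r$, where $\sigma(i)$ is the position of document $i$. The loss is
$$\ell_{\rm PD}(y,\sigma)=\sum_{i\ne j}y_{ij}\,\mathbf 1(\sigma(i)>\sigma(j)).$$
Put $\alpha_y=(y_{ij}-y_{ji})_{i<j}\in\mathbb R^N$. For a distribution $p$ on $\mathcal Y$, put $z^p=\sum_yp_y\alpha_y$. For $i<j$, the graph $G^p$ has the edge $i\to j$ if $z^p_{ij}>0$ and the edge $j\to i$ if $z^p_{ij}<0$. Following [1], for $\mathbf f:\mathcal Y\to\mathbb R^r$ we set
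$$\mathcal P_{\rm DAG}=\{p:G^p\text{ is acyclic}\},\qquad \mathcal P_{\mathbf f}=\{p:\mathbf E_pf_i(Y)>\mathbf E_pf_j(Y)\text{ for every edge }i\to j\text{ of }G^p\}.$$
For $p\in\mathcal P_{\rm DAG}$, the optimal permutations are exactly the topological orders of $G^p$.

A *surrogate of dimension $d$* consists of functions $\psi_y:\mathbb R^d\to[0,\infty]$ and a Borel map $\mathrm{pred}:\mathbb R^d\to S_r$. It is *convex* if every $\psi_y$ is convex. It is a *least-squares* surrogate if $\psi_y(u)=\|u-\mathbf f(y)\|^2$ for some $\mathbf f:\mathcal Y\to\mathbb R^d$. Write $H(p)=\inf_up^\top\psi(u)$. Unmarked norms are Euclidean, and $\log$ has base 2.

**Definition 1** (Calibration and covers). *A surrogate is* calibrated at $p$ *if*
$$\inf\{p^\top\psi(u):\mathrm{pred}(u)\text{ is not optimal for }p\}>H(p).$$
*A family of surrogates* covers $\mathcal P_{\rm DAG}$ *if at every $p\in\mathcal P_{\rm DAG}$ some member is calibrated. We write $K_{\rm cvx}(r,d)$ and $K_{\rm LS}(r,d)$ for the smallest sizes of covers by convex and by least-squares surrogates of dimension $d$.*

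**Theorem 2** ([1], Theorem 3 applied to the PD loss). *The surrogate $\|u-\alpha_y\|^2$ on $\mathbb R^N$, with $\mathrm{pred}(u)\in\arg\min_\sigma\sum_{i<j}u_{ij}\mathbf 1(\sigma(i)>\sigma(j))$, is calibrated at every $p$.*

**Rich label spaces.** We call $\mathcal Y$ *rich* if the origin is interior to the convex hull of the $\alpha_y$. This holds if $\mathcal Y$ contains all single edges or all total orders, since the corresponding vectors span $\mathbb R^N$ and are closed under negation. For rich $\mathcal Y$ we fix an affine map $z\mapsto p(z)$ such that, for all $z$ near $0$, $p(z)$ is a distribution with positive entries and $z^{p(z)}=z$.

## 3 Small Covers by Convex Surrogates

Our main construction applies to every label space.

**Theorem 3.** *There is an absolute constant $C$ such that, for $Cr\log^2r\le d\le N$,*
$$\log K_{\rm cvx}(r,d)\le C\,\frac{r^2}{d}\log r.$$
*The surrogates in the cover can be taken infinitely differentiable and strongly convex.*

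The proof has three parts. The order of $r/t$ well-chosen documents, together with $O(rt)$ edges, determines a topological order. These edges can be found by a few adaptive probes. Finally, a convex surrogate can carry out such probes.

### 3.1 Landmarks

The choice of landmarks below is in the spirit of compact routing [10].

Fix a DAG $G$ on $[r]$, a topological order $\sigma$, and an integer $t\ge1$. Visit the vertices from last to first. Declare a vertex a *landmark* if more than $t$ of its out-neighbors are not out-neighbors of any landmark chosen so far. There are $s\le r/t$ landmarks. List them as $a_1,\dots,a_s$ in increasing order of $\sigma$, and define
$$g(v)=\max\big(\{0\}\cup\{i:a_i\to v\}\big),\qquad \iota(v)=\#\{i:\sigma(a_i)<\sigma(v)\}.$$
Then $g(v)\le\iota(v)$, and $\iota$ is nondecreasing along edges.

Call an edge $a\to b$ *short* if $g(b)\le\iota(a)$. The *list of $v$* consists of the pairs $\{v,w\}$ with $g(w)\ge g(v)$, in increasing order of $g(w)$, with ties broken by index. The lists depend only on $g$.

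**Lemma 4.**

1. *Each vertex has at most $t$ short out-edges.*
2. *Every edge into $v$ that occurs in the list of $v$ is short.*
3. *Every short edge occurs in the list of one of its endpoints $v$, before the $(t+1)$-st out-edge of $v$ in that list (if there is one).*
4. *A topological order of $G$ can be computed from $g$ and any subgraph $G'\subseteq G$ that contains all short edges.*

*Proof.* (1) A landmark $a_i$ has $\iota(a_i)=i-1$, so it has no short out-edge. For any other vertex $a$, the edge $a\to b$ is short exactly when no landmark later than $a$ in $\sigma$ points to $b$. There are at most $t$ such $b$, since $a$ was not chosen.

(2) If $w\to v$ occurs in the list of $v$, then $g(v)\le g(w)\le\iota(w)$.

(3) If $a\to b$ is short, then $\max(g(a),g(b))\le\iota(a)\le\iota(b)$. Name its endpoints $v,w$ so that $g(v)\le g(w)$. The edge occurs in the list of $v$. Any out-edge $v\to w'$ occurring no later has $g(w')\le g(w)\le\iota(v)$, so it is short. Now apply (1).

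(4) Let $\phi(v)$ be the maximum of $g(w)$ over all $w$ that reach $v$ in $G'$, including $w=v$. Then $g(v)\le\phi(v)\le\iota(v)$. Sort by $\phi$, breaking ties by a topological order of $G'$. This order respects every edge of $G'$. Any other edge $a\to b$ is not short, so
$$\phi(a)\le\iota(a)<g(b)\le\phi(b).\qquad\square$$

### 3.2 Finding the Short Edges

A *probe* names a set of pairs and returns all edges of $G$ among those pairs, with their directions. Its *cost* is the number of edges returned. We locate the short edges by sampling at increasing rates, as in a skip list [11].

Let $L=\lceil\log r\rceil$ and assume $t\ge2L^2$. Put $\tau=t/L^2$ and $h=\lceil\log r/\log\tau\rceil\le L$.

**Lemma 5.** *There is a randomized algorithm that receives $(a_1,\dots,a_s)$, makes $2h+2$ probes, and with probability at least $1/2$ outputs a topological order of $G$ at total cost at most $80rt$.*

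*Proof.* Put $q_0=1$ and $q_i=\tau^{-i}/L$ for $1\le i\le h$. Then
$$rq_h\le1,\qquad tq_1=L,\qquad \sum_iq_i\le2,\qquad \sum_{i<h}\frac{q_i}{q_{i+1}}\le\frac{2t}{L}.$$
The algorithm has two phases, each running through the levels $i=h,\dots,0$. At level $i$ it draws a fresh sample containing each pair independently with probability $q_i$. Every vertex has a set of *active* pairs, and one probe covers the sampled active pairs of all vertices.

*Phase 1: computing $g$.* Order the pairs $\{a_j,v\}$ by $j$. In this order, all in-edges of $v$ precede all its out-edges. The active pairs of $v$ are those strictly between the last in-edge and the first out-edge found so far. If either is missing, there is no restriction on that side. After level 0, $g(v)$ is known.

After level $i+1$, no active edge belongs to that level's sample. The active edges form two runs that start where the in-edges end and the out-edges begin. Their expected number is therefore at most $2/q_{i+1}$. So the expected cost of this phase is at most $1+4t/L$ per vertex.

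*Phase 2: scanning the lists.* The active pairs of $v$ form a prefix of its list, initially the whole list. After each level $i\ge1$, if the prefix contains at least $6L$ out-edges of $v$ from that level's sample, cut it just after the $6L$-th.

The probability that at least $6L$ of the first $t$ out-edges in a given list are sampled at a given level $i\ge1$ is at most
$$\binom t{6L}q_i^{6L}\le(e/6)^{6L}\le r^{-6}.$$
So with probability at least $3/4$, no list is ever cut before its $(t+1)$-st out-edge. In that case level 0 finds all short edges, by Lemma 4(3), and Lemma 4(4) gives a topological order.

After level $i+1$, the expected number of active out-edges of $v$ is at most $6L/q_{i+1}$. Out-edges therefore cost at most $1+12t$ per vertex in expectation. By Lemma 4(1) and (2), all lists together contain at most $rt$ in-edges, which cost at most $2rt$ in expectation.

The total expected cost is at most $20rt$. By Markov's inequality, the cost exceeds $80rt$ with probability at most $1/4$. $\square$

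### 3.3 From Probes to Convex Surrogates

A *cone tree* is a finite rooted tree whose leaves are labeled by permutations. Each internal node carries a matrix $A\in\mathbb R^{m\times N}$ and disjoint open sets $O_j\subseteq\mathbb R^m$, one for each child, each invariant under positive scaling. A vector $z$ moves to child $j$ if $Az\in O_j$, and it gets stuck if there is no such $j$. The *cost* of the tree is the largest total number of rows along a path.

**Lemma 6.** *For every cone tree of cost at most $d$, there is a smooth, strongly convex surrogate of dimension $d$ that is calibrated at every $p$ for which $z^p$ reaches a leaf whose label is optimal for $p$.*

*Proof.* Define $\mathrm{pred}(u)$ by walking down the tree, using successive blocks of coordinates of $u$ in place of the vectors $Az$. If the walk gets stuck, output a fixed permutation.

We define a map $\Phi:\mathbb R^d\to\mathbb R^N$ recursively. At a leaf, $\Phi=0$. At an internal node, write $u=(v,u')\in\mathbb R^m\times\mathbb R^{d-m}$ and put
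$$\Phi(v,u')=A^\top\theta(v)+\sum_j\chi_j(v)\Phi_j(u').$$
Here $\Phi_j$ is the map of child $j$, and $\theta$ is smooth, compactly supported, and equal to the identity on the unit ball. The function $\chi_j:\mathbb R^m\to[0,1]$ is smooth, has bounded first and second derivatives, and is positive exactly on $O_j$. A countable sum of bump functions with small enough coefficients has these properties.

The map $\Phi$ and its first two derivatives are bounded. Hence for small $\epsilon>0$,
$$\psi_y(u)=1+\tfrac12\|u\|^2-\epsilon\,\alpha_y^\top\Phi(u)$$
is nonnegative and strongly convex. With $z=\epsilon z^p$, the minimizer of $p^\top\psi$ satisfies
$$u=\nabla(z^\top\Phi)(u).\tag{1}$$

We claim that if $z$ has small enough norm and reaches a leaf, then the walk of every solution $u$ of (1) reaches the same leaf. We use induction on the tree. For small $z$, (1) gives $\|u\|<1$, so
$$v=Az+\sum_j\big(z^\top\Phi_j(u')\big)\nabla\chi_j(v).$$
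The gradient $\nabla\chi_j$ is Lipschitz and vanishes outside $O_j$. If $v$ lay in no $O_j$, we would have $v=Az$, although $Az$ lies in one of them. So $v\in O_j$ for some $j$. For small $z$, the Lipschitz bound gives
$$\|v-Az\|<\mathrm{dist}(v,\mathbb R^m\setminus O_j),$$
and hence $Az\in O_j$.

The remaining coordinates of (1) say that $u'$ solves the equation of child $j$, with $\chi_j(v)z$ in place of $z$. This vector is a positive multiple of $z$ of no larger norm, so the claim follows by induction.

Choose $\epsilon$ so small that the claim applies to every $\epsilon z^p$. The sets $O_j$ are open, so $\mathrm{pred}$ is constant near the minimizer whenever $z^p$ reaches a leaf. Strong convexity then gives calibration. $\square$

*Proof of Theorem 3.* Take $t=\lfloor d/(160r)\rfloor$, which is at least $2L^2$ when $C$ is large. We first remove the randomness, following Adleman [12]. There are at most $3^N$ DAGs, and we fix a landmark sequence for each. Since $3^N2^{-2N}<1$, there are $2N$ seeds such that, on every DAG, the algorithm of Lemma 5 succeeds with one of them.

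A *hint* consists of a landmark sequence, one of these seeds, and proposed costs $k_1,\dots,k_{2h+2}\in\{0,\dots,N\}$ for the probes, with sum at most $80rt$. We turn each hint into a cone tree.

Consider a probe of a set $S$ with proposed cost $k$. If $k=0$, assume the empty answer and continue. Otherwise let $A$ be a Vandermonde matrix with $2k$ rows and distinct nodes, acting on the coordinates in $S$. It is injective on the $k$-sparse vectors of $\mathbb R^S$. For each set $T$ of exactly $k$ pairs from $S$, with directions, let $C_T$ be the closed cone of vectors supported on $T$ with the corresponding weak signs. Put
$$O_T=\{v:\mathrm{dist}(v,AC_T)<\mathrm{dist}(v,AC_{T'})\text{ for all }T'\ne T\}.$$
These sets are open, disjoint, and invariant under positive scaling.

Suppose the signed support of $z$ within $S$ is exactly $T$. Then $Az\in AC_T$, and by injectivity $Az$ lies in none of the other closed cones $AC_{T'}$. So $Az\in O_T$. The child indexed by $T$ continues the algorithm with answer $T$. Where the algorithm cannot continue, we place an arbitrary leaf.

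Each tree has cost at most $160rt\le d$. For $p\in\mathcal P_{\rm DAG}$, take the landmark sequence of $G^p$, a successful seed, and the true costs. Then $z^p$ reaches a topological order of $G^p$. By Lemma 6,
$$K_{\rm cvx}(r,d)\le(r+1)^{r/t}\cdot2N\cdot(N+1)^{2h+2}.$$
Finally, $h=O(r/t)$. Indeed, $h\le L=O(\sqrt r)$ handles $t\le\sqrt r$, and $h=O(1)$ when $t>\sqrt r$. $\square$

The hint depends on $p$, just as the right choice of $\mathbf f$ does in [1]. We make no claim that these surrogates can be evaluated efficiently.

## 4 Lower Bounds for Convex Surrogates

The exponent in Theorem 3 is optimal up to the factor $\log r$. The next two results assume no smoothness, finiteness, or existence of minimizers.

**Theorem 7.** *There is an absolute constant $c>0$ such that, for rich $\mathcal Y$ and $r\log r\le d\le cr^2$,*
$$\log K_{\rm cvx}(r,d)\ge c\,\frac{r^2}{d}.$$

The hard distributions consist of $\Theta(r^2/d)$ complete bipartite blocks, each of which may hide one reversed edge. We add a small random linear term to the surrogate risk and compute the density of its minimizer, as in the objective perturbation method of Chaudhuri et al. [8]. Up to a constant factor, the density at each point depends on only $d$ linear functions of the distribution. We then show that no such function can concentrate on one typical pattern of reversed edges. This step is analogous to corruption bounds in communication complexity [9].

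For covers with one member, the threshold can be found exactly.

**Theorem 8.** *For rich $\mathcal Y$, $K_{\rm cvx}(r,d)=1$ if and only if $d\ge\binom r2$.*

Thus acyclicity, which makes prediction efficient in [1], saves no dimensions on its own. Theorem 8 also removes the additive loss of 2 from the bound of [4], while requiring calibration only on $\mathcal P_{\rm DAG}$.

## 5 Covers by Least-Squares and Score-Based Surrogates

The minimizer of a least-squares surrogate is a fixed linear function of the distribution. This rules out the savings of Theorem 3.

**Theorem 9.** *Let $\mathcal Y$ be rich.*

1. *For $r\le d\le N$, we have $\big(r^2/(9d)\big)^r\le K_{\rm LS}(r,d)\le(r^2/d)^r$.*
2. *The least number of sets $\mathcal P_{\mathbf f}$ whose union is $\mathcal P_{\rm DAG}$ lies between $r!/2^{r-1}$ and $r!/2^{\lfloor r/2\rfloor}$.*

The $r!$ constant score vectors with distinct orderings already cover $\mathcal P_{\rm DAG}$. By part 2, letting the scores depend on the label saves less than one bit per document. At dimension $r^{3/2}$, least-squares surrogates need $\frac12r\log r-O(r)$ bits, whereas convex surrogates need between $\Omega(\sqrt r)$ and $O(\sqrt r\log r)$.

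## 6 Conclusion

On rich label spaces, the two PD constructions of [1] are close to the best possible within their classes. No single convex surrogate improves on dimension $\binom r2$ over $\mathcal P_{\rm DAG}$. Changing the prediction map of the score-based least-squares surrogates reduces the size of a cover by at most a factor $2^{O(r)}$. General convex surrogates admit much smaller covers, with the number of bits nearly inversely proportional to the dimension. It remains open to close the factor $\log r$ between Theorems 3 and 7, and to attain Theorem 3 with efficiently computable surrogates.

## Appendix

The proofs of Theorems 7 and 8 use only distributions with positive entries. Let $D$ be the set on which all the $\psi_y$ are finite. If $D$ is empty, the surrogate is calibrated at no such distribution and can be discarded. Otherwise we identify the affine hull of $D$ with $\mathbb R^{d'}$, where $d'\le d$. For $d'=0$, integration means evaluation at the single point.

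**Lemma 10.** *Let $\psi$ be convex. There are bounded open convex sets $\Omega_j\subseteq D$, numbers $\lambda_j>0$, and smooth functions $\psi^j_y$ on $\Omega_j$, which have positive definite Hessians and tend to $\infty$ at the boundary, such that for every positive $p$:*

1. *$\min p^\top\psi^j\to H(p)$.*
2. *For every $\zeta\in\mathbb R^{d'}$, the minimizer $U_j$ of $p^\top\psi^j(u)-\lambda_j\zeta^\top u$ satisfies $p^\top\psi(U_j)\to H(p)$.*

*Proof.* Exhaust the interior of $D$ by bounded open polytopes with $\overline\Omega_{j-1}\subseteq\Omega_j$. Mollify $\psi_y$ to get a smooth convex function within $1/j$ of it on $\Omega_j$. Add $\lambda_jb_j$, where $b_j\ge0$ is a logarithmic barrier for $\Omega_j$. Choose $\lambda_j$ so that $\lambda_jb_j\le1/j$ on $\Omega_{j-1}$ and $\lambda_j\|u\|\le1/j$ on $\Omega_j$.

Both $\min p^\top\psi^j$ and $p^\top\psi(U_j)$ then lie between $H(p)-1/j$ and
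$$\inf_{\Omega_{j-1}}p^\top\psi+(3+2\|\zeta\|)/j.$$
This tends to $H(p)$, because a convex function has the same infimum over $D$ and over its interior. $\square$

### Proof of Theorem 7

**The hard distributions.** Let $\eta\in(0,1)$ be a small absolute constant, and put
$$k=\lceil4d/(\eta r)\rceil,\qquad B=\lfloor r/(2k)\rfloor,\qquad n=k^2,\qquad M=Bn.$$
We choose $c$ small in terms of $\eta$. The assumed range of $d$ then forces $r$ to be large, and
$$B\ge\frac{\eta r^2}{32d}\ge40,\qquad d\le\eta M,\qquad n\ge\log^2r.$$
Constants in $O(\cdot)$ below are absolute, and $o(1)$ tends to zero as $r\to\infty$.

Take $B$ vertex-disjoint copies of $K_{k,k}$, called *blocks*, each directed from left to right. We work in the space $\mathbb R^M$ indexed by their edges, where a positive coordinate means left to right. All other coordinates of $z$ are zero.

A *pattern* $T$ is a set containing at most one edge from each block. Reversing the edges of a pattern leaves the graph acyclic. Different patterns have disjoint sets of topological orders. Give $T$ the probability $\pi(T)=2^{-B}n^{-|T|}$. The patterns with $|T|\le B/2$ have total probability at least $1/2$.

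For an edge $f$, let $s_f\in\mathbb R^M$ equal $-2$ at $f$, equal $2/(n-1)$ on the rest of its block, and vanish elsewhere. The vectors $s_f$ of a block sum to zero. The matrix with columns $s_f$ is $-2n/(n-1)$ times an orthogonal projection, so its norm is at most 3. Put
$$\mu_T=\mathbf 1+\sum_{f\in T}s_f.$$
For $w\in(-1,1)^M$, the vector $\mu_T+w$ is negative on $T$ and positive elsewhere.

Let $\rho$ be the probability density proportional to $(1-x^2)_+^8$. Let $\bar\rho$ be $\rho$ plus $n^{-2}$ times the uniform density on $[-r,r]$. Write $\nu$ and $\bar\nu$ for their $M$-fold products, and define
$$R(x)=\sum_S\pi(S)\,\bar\nu(x-\mu_S).$$
Then $\int R=(1+n^{-2})^M\le e^{B/n}$.

Write $\delta_e=1-|w_e|$ and $C_0=2\int\rho(x)(1-|x|)^{-4}dx<\infty$. Let
$$W=\Big\{w:\ \delta_e\ge n^{-1/8}\text{ for all }e,\ \ \sum_e\delta_e^{-4}\le C_0M\Big\}.$$
Under $\nu$, each coordinate violates the first condition with probability $O(n^{-9/8})$. Conditioning on the first condition only lowers $\mathbf E\,\delta_e^{-4}$. So Markov's inequality gives
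$$\int_W\nu\ge\tfrac12e^{-o(1)B}.\tag{2}$$

**Lemma 11.** *Let $|T|\le B/2$, let $w\in W$, and let $\Pi$ be an orthogonal projection of rank at most $d$. Then*
$$\sum_{S\supseteq T}\pi(S)\,\bar\nu\big(w-\Pi(\mu_S-\mu_T)\big)\ge e^{B/4}\pi(T)\nu(w).$$

*Proof.* For each coordinate $e$ we have $\sum_f(\Pi s_f)_e^2\le9\Pi_{ee}$. Also $\sum_e\Pi_{ee}^2\le d$, so the Cauchy–Schwarz inequality gives
$$Q:=\sum_e\Pi_{ee}/\delta_e^2\le\sqrt{C_0dM}=O(\sqrt\eta\,M).$$
Call $f$ *bad* if $|(\Pi s_f)_e|>\delta_e/32$ for some $e$. There are at most $9\cdot32^2Q=O(\sqrt\eta\,M)$ bad edges.

Draw $S\supseteq T$ as follows, independently in each block that misses $T$. With probability $1/2$, do nothing. Otherwise pick a uniform edge of the block, and add it unless it is bad. Let $P$ be the law of $S$.

Such a block, with a fraction $\beta$ of bad edges, contributes a factor $2$ or $2/(1+\beta)$ to $\pi(S)/(\pi(T)P(S))$. There are at least $B/2$ such blocks, so
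$$\ln\frac{\pi(S)}{\pi(T)P(S)}\ge\frac{\ln2}{2}B-O(\sqrt\eta\,B).\tag{3}$$

Put $\xi=-\Pi(\mu_S-\mu_T)$ and $m=\mathbf E\xi$. Since the $s_f$ sum to zero in each block, $m$ is $1/(2n)$ times the sum of $\Pi s_f$ over the bad edges of the blocks that miss $T$. Hence
$$\|m\|^2=O(\sqrt\eta\,M/n^2),\qquad \mathrm{Var}\,\xi_e\le5\Pi_{ee}/n.$$
Also $\|\xi\|\le3\sqrt B$, so $|w_e+\xi_e|\le r$.

The function $V=-\ln\rho$ satisfies $|V'(x)|\le16/(1-|x|)$ and $V''(x)\le16/(1-|x|)^2$. It follows that
$$-\ln\bar\rho(w_e+\xi_e)\le V(w_e)+V'(w_e)\xi_e+\frac{32\xi_e^2}{\delta_e^2}+O(\log r)\,\mathbf 1(|\xi_e|>\delta_e/2).\tag{4}$$
For $|\xi_e|\le\delta_e/2$, this is Taylor's theorem. Otherwise the two middle terms have a nonnegative sum, $V$ is bounded below, and $\bar\rho(w_e+\xi_e)\ge1/(2rn^2)$.

We sum (4) over $e$ and take expectations. The linear terms contribute at most
$$16\Big(\sum_e\delta_e^{-2}\Big)^{1/2}\|m\|=O(\eta^{1/4}B).$$
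The quadratic terms contribute $O(Q/n+n^{1/4}\|m\|^2)=O(\sqrt\eta\,B)$.

For the last term, note that $\xi_e-m_e$ is a sum of independent centered variables bounded by $\delta_e/16$. Take $\gamma=8\ln n/\delta_e$. The inequality $\exp(x)\le1+x+x^2\exp|x|$ gives
$$\mathbf E\exp\big(\pm\gamma(\xi_e-m_e)\big)\le\exp\big(\gamma^2\sqrt n\,\mathrm{Var}\,\xi_e\big)\le\exp\big(320\,n^{-1/4}\ln^2n\big)=O(1).$$
So $\mathbf P(|\xi_e-m_e|>\delta_e/4)=O(n^{-2})$. At most $16n^{1/4}\|m\|^2$ coordinates have $|m_e|>\delta_e/4$. The last terms of (4) therefore contribute $O(Bn^{-3/4}\log r)=o(1)B$.

Together these bounds give
$$\mathbf E\ln\bar\nu(w+\xi)\ge\ln\nu(w)-\big(O(\eta^{1/4})+o(1)\big)B.$$
The sum in the lemma is at least $\mathbf E[\pi(S)\bar\nu(w+\xi)/P(S)]$. Jensen's inequality and (3) now prove the lemma for small $\eta$ and large $r$, since $(\ln2)/2>1/4$. $\square$

Suppose a measurable function $\Lambda\ge0$ depends on $x\in\mathbb R^M$ only through a linear map of rank at most $d$. Then $\Lambda(x)=\Lambda(\Pi x)$ for some $\Pi$ as in Lemma 11. The substitution $x=\mu_S+w-\Pi(\mu_S-\mu_T)$ gives
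$$\int\Lambda(x)\,\bar\nu(x-\mu_S)\,dx=\int\Lambda(\mu_T+w)\,\bar\nu\big(w-\Pi(\mu_S-\mu_T)\big)\,dw.$$
Multiply by $\pi(S)$, sum over $S$, and apply Lemma 11. For $|T|\le B/2$ we obtain
$$\pi(T)\int_W\nu(w)\Lambda(\mu_T+w)\,dw\le e^{-B/4}\int R\Lambda.\tag{5}$$

**The density of a perturbed minimizer.** Choose $\kappa>0$ so small that $p_x:=p(\kappa x)$ satisfies
$$e^{-1/d}p_0\le p_x\le e^{1/d}p_0$$
entrywise whenever $\|x\|_\infty\le r+2$. This cube contains the support of $R$.

Fix a convex surrogate of dimension $d$. Apply Lemma 10 with a standard Gaussian $\zeta$, whose density we call $\varphi$, and let $F_x=p_x^\top\psi^j/\lambda_j$. The gradient $\nabla F_x$ is a diffeomorphism from $\Omega_j$ onto $\mathbb R^{d'}$, and $\nabla F_x(U_j)=\zeta$. So $U_j$ has density
$$q(u\mid x)=\varphi(\nabla F_x(u))\det\nabla^2F_x(u).$$
Put $\Lambda_u(x)=\varphi(\nabla F_x(u))\det\nabla^2F_0(u)$. The bounds on $p_x$ give
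$$e^{-1/d}\nabla^2F_0\preceq\nabla^2F_x\preceq e^{1/d}\nabla^2F_0.$$
Hence $q(u\mid x)$ and $\Lambda_u(x)$ agree within a factor $e$ on the cube. Since $\nabla F_x(u)\in\mathbb R^{d'}$ is affine in $x$, inequality (5) applies to $\Lambda_u$.

For each $u$, the permutation $\mathrm{pred}(u)$ is optimal for at most one pattern. Apply (5) to that pattern, if it has size at most $B/2$, and integrate over $u$. Since $\int q(u\mid x)\,du=1$, this yields
$$\sum_{|T|\le B/2}\pi(T)\int_W\nu(w)\,\mathbf P\big(\mathrm{pred}(U_j)\text{ is optimal}\mid x=\mu_T+w\big)\,dw\le e^{2-B/4}\int R.\tag{6}$$

**Conclusion.** Suppose $K$ surrogates cover $\mathcal P_{\rm DAG}$. At each $x=\mu_T+w$, one of them is calibrated. By Lemma 10(2), its probability in (6) tends to 1 as $j\to\infty$. Sum (6) over the cover, and use Fatou's lemma and (2):
$$\tfrac14e^{-o(1)B}\le K\,e^{2-B/4+B/n}.$$
Thus $\ln K\ge B/5-4\ge B/10\ge\eta r^2/(320d)$. $\square$

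### Proof of Theorem 8

Theorem 2 gives sufficiency. For necessity, let a convex surrogate of dimension $d$ be calibrated on all of $\mathcal P_{\rm DAG}$. Choose $b>0$ so that $p(z)$ is positive on $[-2b,2b]^N$. For $\|z\|_\infty<b$ and $\|v\|_\infty\le b$, put
$$J(z,v)=2H(p(z))-H(p(z+v))-H(p(z-v)).$$
Since $H$ is concave, $J$ is continuous and nonnegative. If $J(z,v)=0$, then $J(z,\theta v)=0$ for $|\theta|\le1$. In that case a minimizing sequence for $p(z)$ is also minimizing for both $p(z\pm\theta v)$, because their excess risks sum to twice the excess risk at $p(z)$.

Let $E_i=\{(i,j):j>i\}$ and $I_i=E_1\cup\dots\cup E_i$. We construct points $z^i$ with $\|z^i\|_\infty<b$, positive on $I_i$ and zero elsewhere, such that
$$J(z^i,v)>0\quad\text{for all }v\text{ supported on }I_i\text{ with }\|v\|_\infty=b.\tag{7}$$
Start with $z^0=0$. Given $z^{i-1}$, let $z_\epsilon=z^{i-1}+\epsilon\mathbf 1_{E_i}$. We claim that $z_\epsilon$ satisfies (7) for all small $\epsilon>0$.

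Otherwise there are violating vectors $v_\epsilon\to v$ along a sequence $\epsilon\to0$. Then $J(z^{i-1},v)=0$, so by induction $v_e\ne0$ for some $e\in E_i$. Put $w=2\epsilon v_\epsilon/|(v_\epsilon)_e|$, which tends to zero.

For small $\epsilon$, both points $z_\epsilon\pm w$ are positive on $I_{i-1}$ and vanish outside $I_i$. Their graphs are acyclic: the vertices $1,\dots,i-1$ can be removed in turn as sources, and what remains is part of a star. The two graphs direct $e$ in opposite ways, so they share no optimal permutation. Yet the two distributions share a minimizing sequence. This contradicts calibration and proves the claim.

Now suppose $d<N$. We finish with the affine-subspace argument of [4, 5]. Let $u_j$ minimize $p(z^{r-1})^\top\psi^j$, with $\psi^j$ as in Lemma 10. The affine map $z\mapsto\nabla(p(z)^\top\psi^j)(u_j)$ has rank less than $N$, so it is constant along some $v_j$ with $\|v_j\|_\infty=b$. Thus $u_j$ is also the minimizer at $z^{r-1}\pm v_j$, and the minimum value is affine on that segment.

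These minimum values are concave in $z$. By Lemma 10(1), they converge to $H(p(z))$ pointwise, and hence locally uniformly. A limit point $v$ of the $v_j$ therefore has $J(z^{r-1},v)=0$. Since $I_{r-1}$ contains every pair, this contradicts (7). $\square$

### Proof of Theorem 9

**Lower bounds.** Number the pairs $1,\dots,N$. Draw $\sigma$ uniformly, and let $\beta_e=\pm1$ be its direction on pair $e$. For small $\lambda>0$, put $z_e=\lambda^e\beta_e\omega_e$, where the $\omega_e$ are independent and uniform on $(0,1)$. Then $p(z)\in\mathcal P_{\rm DAG}$, and $\sigma$ is its only optimal permutation.

The minimizer of a least-squares surrogate at $p(z)$ has the form $u_0+Az$. Let $I$ index the columns of $A$ that are not in the span of earlier columns, so that $|I|=\mathrm{rank}\,A$. For constants $c_{ie}$ depending only on $A$, the vector $Az$ is determined by the numbers
$$\lambda^{-i}\Big(z_i+\sum_{e\notin I,\ e>i}c_{ie}z_e\Big)=\beta_i\omega_i+O_A(\lambda),\qquad i\in I.$$
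The error terms do not depend on $(\omega_i)_{i\in I}$. So, given $\sigma$, the law of these numbers is within total variation distance $O_A(\lambda)$ of the law of $(\beta_i\omega_i)_{i\in I}$. The latter depends only on how $\sigma$ orients the graph $I$.

Let $a(I)$ be the number of acyclic orientations of $I$. It follows that any Borel function of $Az$ equals $\sigma$ with probability at most $a(I)/r!+O_A(\lambda)$. Calibration requires the prediction at the minimizer to be $\sigma$. Sum over a finite cover, with index sets $I_1,\dots,I_K$, and let $\lambda\to0$:
$$\sum_ja(I_j)\ge r!.$$

An acyclic orientation is determined by its out-degrees, as one sees by repeatedly deleting a sink. This gives the standard bound (see [13])
$$a(I)\le\prod_v(1+\deg v)\le(1+2d/r)^r\le(3d/r)^r.$$
Together with $r!\ge(r/e)^r$, this proves the lower bound in part 1.

For part 2, if $p(z)\in\mathcal P_{\mathbf f}$, then $\sigma$ is obtained by sorting the expected scores. Sorting depends only on $r-1$ score differences. The same argument therefore applies with $|I|\le r-1$ and $a(I)\le2^{r-1}$.

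**Upper bounds.** Let $m=\lceil r^2/(2d)\rceil\le r^2/d$. Consider the ordered partitions of $[r]$ into $m$ groups of sizes as equal as possible. There are at most $m^r$ of them, and each has at most $r^2/(2m)\le d$ pairs inside groups. For each partition, use Theorem 2 within the groups and concatenate the predictions. This surrogate is calibrated whenever the groups, in order, are consecutive segments of a topological order of $G^p$. Every $p\in\mathcal P_{\rm DAG}$ has such a partition.

For part 2, use ordered partitions into $\lfloor r/2\rfloor$ pairs, followed by a singleton if $r$ is odd. There are $r!/2^{\lfloor r/2\rfloor}$ of these. If $i$ lies in group $b$ with partner $j$, set $f_i(y)=-3b+y_{ij}-y_{ji}$. For a singleton, set $f_i(y)=-3b$. Then $p\in\mathcal P_{\mathbf f}$ whenever the groups, in order, are consecutive segments of a topological order of $G^p$. $\square$
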